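\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}
\title{Tensor Products and Errorless Unbinding: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
Qiu characterized the tensor product as the smallest representation in hyperdimensional computing (HDC) that can be unbound without error. We prove this from one identity: unbinding a superposition of bound pairs returns a column of its weight matrix. The proof needs unbinding on one side only, and it uses no inner product, universal property, or dimension count. The same calculation handles detection and iterated representations of every order.
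\end{abstract}

\section{Intro}
This note revisits Qiu's analysis \cite{qiu} of binding in vector symbolic architectures (VSA) and HDC. The main theorem we reprove is \cite[Theorem 3.2]{qiu}: given $d$ orthonormal embeddings, the tensor product is, up to linear isomorphism, the only second order representation of minimum dimension with correct, zero-error left and right unbinding that respects superposition. Theorem \ref{Thm:Unbind} gives this under weaker hypotheses. We also prove the three other properties by which \cite{qiu} singles out the tensor product: generality, expressivity, and minimality for detection.

Our ingredients are elementary and have precedents. Exact unbinding of tensor products, including the case of linearly independent embeddings, is due to Smolensky \cite{smolensky}. Qiu's earlier paper \cite{qiuGraph} reads a sum of tensor products as an adjacency matrix and queries it by matrix multiplication. Hiratani and Sompolinsky \cite{hiratani} study general bilinear binding and unbinding in coordinates, with a view to mean squared error. The principle that exact linear readouts rule out linear dependences is standard. It underlies the detection bound in \cite{qiu}, and it appears for predicates in \cite[Theorem 5.1, Corollary 5.2]{quigley}. Our observation is that the usual calculation for unbinding a tensor product uses only the unbinding rule. It therefore applies to any errorless binding, and this already proves uniqueness.

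\section{The Tensor Product and Weighted Superpositions}
We work over $\F = \mathbb{R}$ or $\mathbb{C}$ and write tuples in bold. We first fix the terms, which have the meaning they have in \cite{qiu}.

\begin{definition}[Bindings and Representations]
A function \textbf{respects superposition} if it commutes with weighted sums in each argument, that is, if it is multilinear. An $n$-order \textbf{binding} is such a function $\psi: V^n \to W$. Its \textbf{representation} is the span $\psi(V)$ of its values. Bindings $\psi$ and $\psi'$ are \textbf{isomorphic} if $\psi' = T \circ \psi$ for a linear isomorphism $T: \psi(V) \to \psi'(V)$.
\end{definition}

\subsection{The Superposition Map}
Let $S \subseteq V$ be a set of embeddings. A \textbf{weight array} $C$ assigns a scalar $C_{\bs{s}}$ to each $\bs{s} \in S^n$, with finitely many nonzero. Forming the weighted superposition of bound tuples is a linear map from weight arrays to $\psi(V)$:
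\begin{equation}\label{Eq:Super}
\psi^*(C) = \sum_{\bs{s} \in S^n} C_{\bs{s}}\, \psi(\bs{s}).
\end{equation}

Suppose $S$ is a basis of $V$. The space of weight arrays is then the tensor product $V^{\otimes n}$ in coordinates. The tensor binding $\bs{v}^\otimes$ of $\bs{v} = (v_1,\dots,v_n)$ is the outer product of the coordinate vectors of the $v_i$. For $\bs{s} \in S^n$, the array $\bs{s}^\otimes$ is $1$ at $\bs{s}$ and $0$ elsewhere, so these arrays span $V^{\otimes n}$. Expanding each argument of $\psi$ in the basis $S$ gives
\begin{equation}\label{Eq:Factor}
\psi^*(\bs{v}^\otimes) = \psi(\bs{v}).
\end{equation}

\subsection{Generality and Expressivity}
Equation \eqref{Eq:Factor} contains \cite[Theorems 2.1 and 2.2]{qiu}. The first part below is the textbook universal property \cite{lang}. We include both parts for completeness, and neither is used later.

\begin{theorem}[Generality and Expressivity]\label{Thm:General}
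Let $\psi: V^n \to W$ be a binding.
\begin{enumerate}
\item Exactly one linear map $V^{\otimes n} \to W$ sends every $\bs{v}^\otimes$ to $\psi(\bs{v})$, namely $\psi^*$.
\item Let $Q: \psi(V)^{m_1} \times V^{m_2} \times W^{m_3} \to X$ be multilinear. Exactly one multilinear map $Q^*: (V^{\otimes n})^{m_1} \times V^{m_2} \times W^{m_3} \to X$ returns the answers of $Q$ when each bound argument $\psi(\bs{v})$ is replaced by $\bs{v}^\otimes$, namely
\[
Q^*(C_1,\dots,C_{m_1},\bs{u},\bs{w}) = Q(\psi^*(C_1),\dots,\psi^*(C_{m_1}),\bs{u},\bs{w}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The map $\psi^*$ is linear, so $Q^*$ is multilinear. Both take the required values by \eqref{Eq:Factor}. These values determine them, because the arrays $\bs{v}^\otimes$ span $V^{\otimes n}$.
\end{proof}

\subsection{Summary}
Every representation is the image of the tensor product under $\psi^*$. To identify the two, it remains to recover the weights $C$ from the superposition $\psi^*(C)$.

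\section{Superposition, Unbinding, and Detection}
Think of $C$ as the adjacency matrix of a weighted directed graph, stored as the superposition of its edges. Unbinding on the right by a vertex returns the weights of the edges entering it. Doing this for every vertex recovers the graph.

\subsection{Binary Unbinding}
Let $S = \{e_1,\dots,e_d\}$ be linearly independent. This includes the orthonormal case.

\begin{definition}[Errorless Unbinding]
Let $\psi$ be a second order binding. Bilinear maps $L: V \times \psi(V) \to V$ and $R: \psi(V) \times V \to V$ are \textbf{errorless} left and right unbindings, respectively, if for all $i,j,k$,
\begin{equation}\label{Eq:Rule}
L(e_k,\psi(e_i,e_j)) = \delta_{ki}\, e_j \qquad ; \qquad R(\psi(e_i,e_j),e_k) = \delta_{jk}\, e_i.
\end{equation}
\end{definition}

Thus a matching query is answered correctly, and a mismatched query returns zero. As in \cite{qiu}, representations are compared on the span of $S$. Restricting to this span cannot increase the dimension of a representation, and by \eqref{Eq:Rule} and bilinearity the restricted unbindings take values in it. So we take $V = \operatorname{span} S$ and use coordinates in the basis $S$. The tensor product is then $(v,w) \mapsto vw^T$, with values in the $d \times d$ matrices.

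\begin{theorem}[Errorless Unbinding]\label{Thm:Unbind}
The tensor product has errorless left and right unbinding. Conversely, every second order binding with errorless unbinding on at least one side is isomorphic to the tensor product. In particular, the minimum dimension of such a representation is $d^2$, and up to isomorphism only the tensor product attains it.
\end{theorem}
\begin{proof}
For the tensor product, $L(u,C) = C^T u$ and $R(C,u) = Cu$ satisfy \eqref{Eq:Rule}.

Conversely, given $\psi$, the linear map $\psi^*(C) = \sum_{i,j} C_{ij}\, \psi(e_i,e_j)$ sends $vw^T$ to $\psi(v,w)$, so it is onto $\psi(V)$. An errorless right unbinding gives
\begin{equation}\label{Eq:Column}
R(\psi^*(C),e_k) = \sum_{i,j} C_{ij}\, \delta_{jk}\, e_i = Ce_k.
\end{equation}
So $\psi^*(C)$ determines every column of $C$. An errorless left unbinding likewise gives $L(e_k,\psi^*(C)) = C^T e_k$ and determines every row. In either case $\psi^*$ is one-to-one, and it is the required isomorphism.
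\end{proof}

\subsection{The Role of Orthogonality}
The proof used no inner product, so errorless unbinding is possible for every linearly independent $S$. For example, in the standard coordinates of $\mathbb{R}^2$, let
\[
s_1 = \begin{pmatrix} 1 \\ 0 \end{pmatrix}, \qquad s_2 = \begin{pmatrix} 1 \\ 1 \end{pmatrix}, \qquad G = \begin{pmatrix} 1 & -1 \\ -1 & 2 \end{pmatrix}.
\]
Then $s_i^T G s_k = \delta_{ik}$. Hence the bilinear map $L(u,X) = X^T G u$ satisfies $L(s_k, s_i w^T) = \delta_{ik}\, w$ for all $w$, although $s_1$ and $s_2$ are not orthogonal. This is Smolensky's unbinding by the dual basis \cite{smolensky}. It shows that the separate claim that orthogonality is necessary \cite[Theorem 3.1]{qiu} does not hold as stated. The characterization of the tensor product does not depend on that claim.

\subsection{Iterated Representations}
Iterating a binary binding $V \times V \to V$, such as convolution or the Hadamard product, gives an $n$-order binding with values in $V$. Unbinding it $n-1$ times on the left gives a multilinear map that should return the last entry. The calculation \eqref{Eq:Column} applies to any such map. Here we do not assume that $S$ spans $V$.

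\begin{theorem}[Iterated Unbinding]\label{Thm:Iterated}
Let $\psi: V^n \to V$ be a binding with $n \geq 2$, and let $S$ consist of $d$ linearly independent vectors. Suppose a multilinear map $U: V^{n-1} \times \psi(V) \to V$ satisfies $U(\bs{a},\psi(\bs{b},s)) = \delta_{\bs{a}\bs{b}}\, s$ for all $\bs{a},\bs{b} \in S^{n-1}$ and $s \in S$. Then $\dim V \geq d^n$. In particular, no such $U$ exists if $\dim V = d \geq 2$.
\end{theorem}
\begin{proof}
By \eqref{Eq:Super}, $U(\bs{a},\psi^*(C)) = \sum_{s \in S} C_{(\bs{a},s)}\, s$. These vectors determine $C$, so $\psi^*$ embeds the $d^n$-dimensional space of weight arrays in $V$.
\end{proof}

The last assertion is the negative result of \cite[Theorem 3.4]{qiu}, with the implicit condition $\dim V = d \geq 2$ written out.

\subsection{Detection}
For an $n$-order binding $\psi$, a multilinear map $D: V^n \times \psi(V) \to \F$ is an \textbf{accurate detector} for $S$ if $D(\bs{s},\psi(\bs{t})) = \delta_{\bs{s}\bs{t}}$ for all $\bs{s},\bs{t} \in S^n$. A detector reads the weight array one entry at a time. This gives \cite[Theorem 3.5 and Corollary 3.5.1]{qiu}.

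\begin{theorem}[Accurate Detection]\label{Thm:Detect}
Let $S$ be any set of $d$ embeddings. An $n$-order binding with an accurate detector for $S$ has $\dim \psi(V) \geq d^n$. If $S$ is linearly independent and $V = \operatorname{span} S$, then the tensor product has an accurate detector, and every $n$-order binding that has one is isomorphic to it.
\end{theorem}
\begin{proof}
By \eqref{Eq:Super}, $D(\bs{s},\psi^*(C)) = C_{\bs{s}}$. So $\psi^*$ is one-to-one, which gives the bound. If $S$ is a basis, \eqref{Eq:Factor} shows that $\psi^*$ is also onto $\psi(V)$ and carries the tensor binding to $\psi$. For the tensor product itself, take $D(\bs{v},C) = \sum_{\bs{s}} (\bs{v}^\otimes)_{\bs{s}}\, C_{\bs{s}}$.
\end{proof}

\subsection{Summary}
Applied to a superposition, each errorless query returns part of the weight array:
\begin{enumerate}
\item Unbinding returns a row or a column.
\item Detection returns an entry.
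\end{enumerate}
These parts cover the array, so the superposition map loses no information.

\section{Proof Comparison}
The only earlier proof of the unbinding theorem that we know is the one in \cite{qiu}. Its uniqueness argument has five steps:
\begin{enumerate}
\item Left unbinding separates bound pairs with different first entries.
\item Right unbinding separates bound pairs with different second entries.
\item The two separations are combined into linear independence of all $d^2$ pairs.
\item The universal property supplies a linear map from $V \otimes V$.
\item A comparison of dimensions shows that this map is invertible.
\end{enumerate}
As written, the third step passes from pairwise independence to joint independence, which needs a further argument.

Our proof replaces the first three steps with the identity \eqref{Eq:Column}. The saving comes from using the actual output of an unbinding, where the earlier argument records only whether it is zero. That output already names the other member of the pair, so there is no second side to treat and nothing to combine. The last two steps also drop out, since the map is an explicit sum that is directly seen to be onto and one-to-one.

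For expressivity, one composition replaces the argument-by-argument construction in \cite{qiu}. For detection the gain is small: our lower bound is the transpose of Qiu's dual space argument, and in this form it gives uniqueness at the same time. We do not treat the probabilistic capacity estimates of \cite[Section 4]{qiu}, which are not part of the characterization.

\section{Conclusion}
The four properties that distinguish the tensor product all concern the map that sends a weight array to its superposition. Its existence gives generality and expressivity (Theorem \ref{Thm:General}). Errorless unbinding on one side, or accurate detection, inverts it (Theorems \ref{Thm:Unbind} and \ref{Thm:Detect}). On the span of linearly independent embeddings, a VSA/HDC binding that respects superposition and supports either operation is therefore the tensor product in other coordinates.

\end{document}
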